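# A Short Proof of the Limit Theorem for the Deepest Points of Extended Tukey Depths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang's extensions of Tukey's depth rank a location by its largest projected M-estimating score. He proved that the deepest point has convergence rate $1/\sqrt n$, and that it has a limiting distribution whenever a certain Gaussian minimax problem has a unique solution. The population is elliptic, the score is monotone and satisfies mean-square and differentiability conditions, and the projected scale estimate is asymptotically linear and converges as a process. A shorter proof of the whole theorem is given. One deterministic inequality, obtained by evaluating the score at two points in each direction, yields both the rate and the limit. No consistency theorem, uniform law of large numbers or argmax theorem is needed.

**Key words and phrases:** *Depth and outlyingness, deepest point, monotone score, best uniform approximation, limiting distribution.*

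**AMS subject classifications:** *Primary 62H12; secondary 62E20, 62G35.*

**Short running title:** *Deepest Points*

## 1. Introduction

A depth function orders the points of $R^p$ from the centre of a dataset outwards, and its maximizer serves as a multivariate median. The halfspace depth of Tukey (1975) does this by counting observations in the least favorable one-dimensional projection (see Donoho and Gasko, 1992). Zhang (2002) replaced the count by the score of an M-estimating equation and obtained a family of affine equivariant location estimates. His main asymptotic result, Theorem 3.1.2 of that paper, gives their rate of convergence and limiting distribution. It is the subject of this note; his separate results on dispersion and breakdown are not treated. Related limit theorems were obtained for Tukey's median by Nolan (1999), Bai and He (1999) and Massé (2002), for projection medians by Zuo (2003), and for a Hodges–Lehmann version of Tukey's median by Minsker and Yao (2026).

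Zhang's proof has four stages. A uniform law of large numbers gives consistency. An expansion along consistent sequences improves this to a rate. The rescaled criterion is then shown to converge on compact sets. Finally, the argmax theorem of Kim and Pollard (1990) transfers this convergence to the estimate. The later treatment of regression depth by Zuo (2018) follows the same plan, and the other proofs known to us also locate the estimate before studying its limit.

We show that the estimate need not be located first. In each direction the score is a monotone function of one real variable. Its values at two points therefore confine the projection of the deepest point to an interval. Taken over all directions, these intervals say that the deepest point is nearly a best uniform linear approximation to the score process at the true parameter. The rate then follows from the triangle inequality, and the limit from the portmanteau theorem. The only substantial outside result is the central limit theorem for Vapnik–Chervonenkis classes. Zhang uses it too, and here it serves only to linearize the score.

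Several of the ideas are old. Trapping the root of a monotone score between two test points is due to Huber (1964). Hjort and Pollard (1993) used convexity to control a global minimizer by a local approximation, and Chen, Gao and Ren (2018) obtained a rate for Tukey's median directly from monotonicity. Best approximation by a finite-dimensional subspace appears in the minimum distance theory of Pollard (1980). Our last step is the usual closed-set argument for minimizers, in the form given by Ferger (2004) for nonunique limits. What we add is Lemma 2.1, which applies Huber's device in all directions at once, with the interval width set by the error of best approximation.

Section 2 contains the definitions and the deterministic inequality. Section 3 states the theorem and compares its conditions with Zhang's. The proofs are in Section 4.

## 2. Depth and uniform approximation

### 2.1. The deepest point

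Let $X=(x_1,\dots,x_n)$ be an i.i.d. sample from an elliptic distribution $P$ on $R^p$. By affine equivariance we take $P$ to be spherical about $0$, as Zhang does. Let $S$ be the unit sphere. If $x$ has law $P$, then every projection $a^\tau x$, $a\in S$, has the law of the first coordinate $z$ of $x$. Write $P_n$ for the empirical measure and $\nu_n=\sqrt n(P_n-P)$.

Given a score function $g$ and a positive scale estimate $s_n(a)=s(a^\tau X)$, the outlyingness and depth of $\theta\in R^p$ are

$$
O_{gn}(\theta)=\sup_{a\in S}\Big|\sum_{i=1}^n g\Big(\frac{a^\tau(x_i-\theta)}{s_n(a)}\Big)\Big|,
\qquad
D_{gn}(\theta)=\frac{1}{1+O_{gn}(\theta)/n}.
$$

Throughout, $\hat\theta$ is any estimate satisfying

$$
O_{gn}(\hat\theta)\le \inf_\theta O_{gn}(\theta)+o_p(\sqrt n). \tag{2.1}
$$

Every choice of a deepest point qualifies. Probabilities of nonmeasurable events are outer probabilities, and weak convergence is understood as in van der Vaart and Wellner (1996).

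### 2.2. A deterministic inequality

Let $\ell^\infty(S)$ be the space of bounded functions on $S$, with supremum norm $\|\cdot\|_S$. For $u\in R^p$ put $\ell_u(a)=a^\tau u$, so that $\|\ell_u\|_S=\|u\|$. For $G\in\ell^\infty(S)$ and a nonempty closed set $C\subset R^p$, define

$$
r(G,C)=\min_{u\in C}\|G-\ell_u\|_S,\qquad r(G)=r(G,R^p).
$$

The minimum is attained, since $\|G-\ell_u\|_S$ is continuous in $u$ and at least $\|u\|-\|G\|_S$. Taking $u=0$ gives $r(G)\le\|G\|_S$.

**Lemma 2.1.** Let $G\in\ell^\infty(S)$ and $\epsilon>0$. Suppose that $M(a,t)$ is nonincreasing in $t\in R$ for each $a\in S$, and that

$$
|M(a,t)-G(a)+t|\le\epsilon\qquad\text{for } a\in S,\ \ |t|\le 2\|G\|_S+4\epsilon. \tag{2.2}
$$

Put $Q(u)=\sup_{a\in S}|M(a,a^\tau u)|$. If $Q(\hat u)\le\inf_{u\in R^p}Q(u)+\epsilon$, then

$$
\|G-\ell_{\hat u}\|_S\le r(G)+4\epsilon .
$$

The approximation (2.2) is required only on a bounded interval, while nothing is assumed about the size of $\hat u$.

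## 3. Asymptotics of the deepest point

Set $m(t,s)=Eg((z-t)/s)$. We use three conditions.

$(C1)$: $g$ is nondecreasing, $Eg(z)^2<\infty$, and $E\{g((z-t)/s)-g(z)\}^2\to0$ as $(t,s)\to(0,1)$.

$(C2)$: For some constants $\kappa\ne0$ and $\lambda$,

$$
m(t,s)=-\kappa t+\lambda(s-1)+o(|t|+|s-1|)\qquad\text{as }(t,s)\to(0,1).
$$

$(C3)$: The process $\sqrt n(s_n(\cdot)-1)$ converges weakly in $\ell^\infty(S)$ to a tight limit $W_s$, and for each $a$,

$$
\sqrt n(s_n(a)-1)=n^{-1/2}\sum_{i=1}^n sc(a^\tau x_i)+o_p(1),
$$

where $E\,sc(z)=0$ and $E\,sc(z)^2<\infty$.

Monotonicity of $g$ forces $\kappa>0$. Let $(W,W_s)$ be the tight centered Gaussian process with the same covariances as the family $(g(a^\tau x),sc(a^\tau x))$, $a\in S$. Its existence is part of the proof. Let $A$ be the random set of minimizers of

$$
u\longmapsto\sup_{a\in S}|W(a)-\kappa a^\tau u+\lambda W_s(a)|,\qquad u\in R^p .
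$$

**Theorem 3.1.** Suppose that $P$ is spherical, that $(C1)$–$(C3)$ hold, and that $\hat\theta$ satisfies (2.1). Then:

(i) $\hat\theta=O_p(1/\sqrt n)$.

(ii) For every closed set $C\subset R^p$,

$$
\limsup_{n\to\infty}\Pr(\sqrt n\hat\theta\in C)\le\Pr(A\cap C\ne\emptyset).
$$

In particular, if $A$ is a single point with probability 1, then $\sqrt n\hat\theta$ converges weakly to that point.

**Remark 3.1.** Theorem 3.1 contains Zhang's Theorem 3.1.2. Condition $(C1)$ consists of his monotonicity assumption, a special case of his mean-square continuity assumption, and the finiteness of the variance of his process $W(g,a)$, which is our $W(a)$. Since $Pg(a^\tau(x-\theta)/s)=m(a^\tau\theta,s)$, his centering and differentiability assumptions give $(C2)$. His derivatives in $\theta$ and $s$ are $\Psi_1^a(0,1)=-\kappa a$ and $\Psi_2^a(0,1)=\lambda$. Condition $(C3)$ is his assumption on the scale. The two moment conditions on $sc$ are automatic, by the converse of the central limit theorem, when $n^{-1/2}\sum sc(a^\tau x_i)$ has a normal limit. As in his theorem, uniqueness of the minimizer is a hypothesis of the final assertion.

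**Remark 3.2.** Zhang does not spell out that the scale estimate converges as a process in $a$. His proof uses this, and convergence for each fixed $a$ would not suffice. To see this, let $P$ be standard normal on $R^2$ and $g(z)=e^z-e^{1/2}$. Let $s$ be the sample standard deviation, doubled when the first two observations coincide. For each fixed $a$ the doubling has probability zero, but it always occurs in the directions $\pm a_0$ orthogonal to $x_1-x_2$. These two directions contribute at least $|m(0,2)|-o_p(1)$ to $O_{gn}(\theta)/n$, and $m(0,2)=e^{1/8}-e^{1/2}\neq0$. On a small fixed ball about $0$, all other directions contribute less, with probability tending to 1. There the depth depends only on $a_0^\tau\theta$. Hence a deepest point near $0$ remains deepest after a shift of fixed length along $x_1-x_2$, and (i) fails.

## 4. Proofs of the main results

**Proof of Lemma 2.1:** Write $r=r(G)$ and choose $u_0$ with $\|G-\ell_{u_0}\|_S=r$. Then $\|u_0\|\le\|G\|_S+r\le2\|G\|_S$, so (2.2) gives $Q(u_0)\le r+\epsilon$. Hence $Q(\hat u)\le r+2\epsilon$.

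Fix $a\in S$. The two points $t_\pm=G(a)\pm(r+4\epsilon)$ lie in the range of (2.2). Therefore

$$
M(a,t_+)\le-r-3\epsilon<M(a,a^\tau\hat u)<r+3\epsilon\le M(a,t_-).
$$

By monotonicity, $t_-<a^\tau\hat u<t_+$. Thus $|G(a)-a^\tau\hat u|<r+4\epsilon$ for every $a$. $\square$

We shall use the following standard theorem (Pollard, 1982; van der Vaart and Wellner, 1996, Section 2.1.2, Example 2.3.5, and Theorems 2.5.2 and 2.6.7).

*Let $\mathcal F=\{f_\beta\}$, where $\beta$ ranges over a compact subset of a Euclidean space and $(\beta,x)\mapsto f_\beta(x)$ is Borel measurable. Suppose that the subgraphs of the $f_\beta$ form a Vapnik–Chervonenkis (VC) class, and that $|f_\beta|\le F$ with $PF^2<\infty$. Then $\nu_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process. Moreover, whenever $\eta_n\to0$,*

$$
\sup\{|\nu_n(f-f')|: f,f'\in\mathcal F,\ P(f-f')^2\le\eta_n\}=o_p(1). \tag{4.1}
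$$

For small $\delta>0$, this theorem applies to

$$
\mathcal F=\{g(b^\tau x+c):\|b\|\le1+\delta,\ |c|\le\delta\}.
$$

The VC property holds because a fixed monotone function is composed with members of a finite-dimensional space (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18(viii)).

For the envelope, note that all members of $\mathcal F$ lie between $g(-y)$ and $g(y)$, where $y=(1+\delta)\|x\|+\delta$. By sphericity, conditionally on $\|x\|$, the event $(1+2\delta)z\ge(1+\delta)\|x\|$ has probability at least a constant $q>0$. On this event $g(0)\le g(y)\le g((1+2\delta)z+\delta)$. Hence, for small $\delta$, $(C1)$ gives

$$
qE\{g(y)-g(0)\}^2\le E\{g((1+2\delta)z+\delta)-g(0)\}^2<\infty .
$$

Reversing signs gives $Eg(-y)^2<\infty$ in the same way.

**Proof of Theorem 3.1:** Put $f_a(x)=g(a^\tau x)$, $\hat u=\sqrt n\hat\theta$, and

$$
M_n(a,t)=\frac{\sqrt n}{\kappa}\,P_n\,g\Big(\frac{a^\tau x-t/\sqrt n}{s_n(a)}\Big),
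\qquad
G_n(a)=\frac{\nu_nf_a+\lambda\sqrt n(s_n(a)-1)}{\kappa}.
$$

The processes $\nu_nf_a$ and $\sqrt n(s_n(a)-1)$ each have a tight weak limit in $\ell^\infty(S)$. Their joint finite-dimensional distributions converge by $(C3)$ and the multivariate central limit theorem. So they converge jointly to $(W,W_s)$, and $G_n$ converges weakly to $G=(W+\lambda W_s)/\kappa$. In particular, $\|G_n\|_S=O_p(1)$. Note that $A$ is the set of minimizers of $\|G-\ell_u\|_S$.

We first linearize $M_n$. Fix $K$. For $|t|,|v|\le K$ and large $n$, the function

$$
f(x)=g\Big(\frac{a^\tau x-t/\sqrt n}{1+v/\sqrt n}\Big)
$$

belongs to $\mathcal F$, and

$$
\sqrt nP_nf=\nu_nf_a+\nu_n(f-f_a)+\sqrt n\,m(t/\sqrt n,\,1+v/\sqrt n).
$$

The quantity $P(f-f_a)^2$ does not depend on $a$, and by $(C1)$ it tends to $0$ uniformly in $t$ and $v$. So the middle term is uniformly $o_p(1)$, by (4.1). The last term is $-\kappa t+\lambda v+o(1)$ uniformly, by $(C2)$. Substitute $v=\sqrt n(s_n(a)-1)$, which is $O_p(1)$ uniformly in $a$. We obtain, for every $K$,

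$$
\sup_{a\in S,\ |t|\le K}|M_n(a,t)-G_n(a)+t|=o_p(1). \tag{4.2}
$$

Now fix $\epsilon>0$. The function $M_n(a,t)$ is nonincreasing in $t$, and

$$
\sup_{a\in S}|M_n(a,a^\tau u)|=\frac{O_{gn}(u/\sqrt n)}{\kappa\sqrt n}.
$$

By (2.1), (4.2) and $\|G_n\|_S=O_p(1)$, the triple $(M_n,G_n,\hat u)$ satisfies the hypotheses of Lemma 2.1 with probability tending to 1. Thus, with probability tending to 1,

$$
\|G_n-\ell_{\hat u}\|_S\le r(G_n)+4\epsilon. \tag{4.3}
$$

By the triangle inequality, (4.3) implies $\|\hat u\|\le2\|G_n\|_S+4\epsilon$. This proves (i).

For (ii), let $C$ be nonempty and closed. The functional $\phi=r(\cdot,C)-r(\cdot)$ is nonnegative and Lipschitz on $\ell^\infty(S)$. If (4.3) holds and $\hat u\in C$, then $\phi(G_n)\le4\epsilon$. The portmanteau theorem gives

$$
\limsup_{n\to\infty}\Pr(\hat u\in C)\le\Pr(\phi(G)\le4\epsilon).
$$

As $\epsilon\downarrow0$, the right side decreases to $\Pr(\phi(G)=0)$. Since the minimum defining $r(G,C)$ is attained, $\phi(G)=0$ exactly when $A$ meets $C$. This is the asserted bound. If $A=\{\xi\}$ with probability 1, the bound reads $\limsup\Pr(\hat u\in C)\le\Pr(\xi\in C)$ for all closed $C$, which is weak convergence of $\hat u$ to $\xi$. $\square$
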